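# A Short Proof of a Corrected Oracle Theorem for Screened Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screened pairwise fusion finds subgroups in a linear model by penalizing differences of subject-specific intercepts on a selected subsample. The main theorem of Shao, Dong and Zheng states that the oracle estimator is a local minimizer with probability tending to one, and bounds its mean squared error (MSE). We show that both assertions are false under the stated hypotheses, so the theorem cannot be proved as printed. We then prove a corrected finite-sample version using one exact identity and one union bound. Its oracle property covers every screening rule. For screens that do not use the response it also gives MSE bounds, and it returns all the original conclusions when the screen keeps enough information and the gap between groups has a small margin. Examples show why the changes are needed.

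*Keywords:* Pairwise fusion, Oracle property, Sample screening, Selection bias, Concave penalty

## 1. Introduction

A heterogeneous population often consists of a few subgroups whose labels are not observed. Ma and Huang (2017) recover the labels by giving each subject its own intercept and applying a concave penalty, such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010), to all pairwise differences. They prove an oracle property: the least squares estimator that knows the labels is, with high probability, a local minimizer. The method has been extended to median regression (Zhang et al., 2019) and censored data (Xu et al., 2026), among other settings.

Because the penalty has order $n^2$ terms, Shao, Dong and Zheng (n.d.), henceforth SDZ, restrict it to a screened subsample. Their screen adds subjects with extreme residuals to the covariate-based subdata of Wang et al. (2019). Their main result, Theorem 3, asserts the oracle property together with MSE bounds.

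SDZ take the oracle property from Ma and Huang (2017), whose proof is the simplest earlier one we know for this model. Like that of Ke et al. (2015), it has two stages. A nearby parameter is compared with its groupwise average by a Taylor expansion at an intermediate point, and the average is then compared with the oracle. This requires nested neighbourhoods and a residual bound that is uniform over a neighbourhood. For the MSE, SDZ add a block factorization of the Gram matrix and a comparison with the full-sample oracle.

In this article we expand the objective once, at the oracle itself. The expansion is exact, and it needs no averaging map, intermediate point or uniform bound. The summation identity behind it, (B.1) below, is not new. It is used by Ke et al. (2015) and Ma and Huang (2017), and it corresponds to the dual certificate for convex clustering of Panahi et al. (2017) and Sun et al. (2021). Single expansions of this kind are also familiar in variable selection; see Shin and Park (2026) for a recent instance. Our variance bound adapts Theorem 4 of Wang et al. (2019) to several groups.

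The article makes three contributions. First, we show that **Theorem 3 of SDZ is false as stated**, and so is the screened-sample bound in their Theorem 2. What we prove is therefore a corrected statement. Second, we give a short, self-contained proof of that statement, which uses no lemma of SDZ or of Ma and Huang. Third, we give explicit conditions under which every original conclusion holds. The full-sample oracle theorem is a special case.

## 2. Model specification

*Notations:* We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\lambda_{\min}(\cdot)$ for the smallest eigenvalue. A subscript $S$ keeps the rows indexed by $S$. The order statistics of the $j$th covariate are $x_{(1)j}\le\dots\le x_{(n)j}$.

The observations follow

$$y_i=\mu_i^*+x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$

where $\beta^*\in\mathbb R^p$, $\mathbb E\epsilon_i=0$ and $\operatorname{var}(\epsilon_i)=\sigma^2$. The subjects form groups $\mathcal G_1,\dots,\mathcal G_K$, and $\mu_i^*=\alpha_k^*$ for $i\in\mathcal G_k$. The smallest group has size $|\mathcal G_{\min}|$. Let $X$ be the matrix with rows $x_i^T$, and let $Z$ be the $n\times K$ matrix of group indicators. Both are treated as nonrandom.

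Given a screened set $S\subseteq\{1,\dots,n\}$ of size $n_S$ and a tuning parameter $\lambda>0$, the objective is

$$Q(\mu,\beta)=\frac12\|y-\mu-X\beta\|_2^2+\sum_{i<j,\ i,j\in S}p_\gamma(|\mu_i-\mu_j|,\lambda).\tag{1}$$

## 3. Algorithm

The order based screen (OBS) of SDZ has an integer parameter $r$. It takes $S$ to be the union of two selections.

**Residual step.** Select the subjects with the $pr$ largest and the $pr$ smallest entries of $\tilde y=y-X(X^TX)^{-1}X^Ty$.

**Covariate step.** For $j=1,\dots,p$ in turn, select the $r$ largest and $r$ smallest values of $x_{ij}$ among the subjects not yet selected in this step.

Thus $2pr\le n_S\le4pr$. The covariate step alone is the algorithm of Wang et al. (2019). We call it the *covariate screen*; it has $n_S=2pr$. A screen is *fixed* if $S$ does not depend on the errors. The covariate screen is fixed, but OBS is not.

Once $S$ is chosen, (1) is minimized over $(\mu,\beta)$. Our results do not depend on how this is computed.

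## 4. Theoretical Properties

Put $S_k=S\cap\mathcal G_k$, $m_k=|S_k|$ and $U=(Z_S,X_S)$. The two quantities that govern the screened problem are

$$m=\min_k m_k,\qquad \kappa=\lambda_{\min}(U^TU).$$

When $\kappa>0$, the oracle estimator of $\theta^*=(\alpha^{*T},\beta^{*T})^T$ is

$$\hat\theta=(\hat\alpha^T,\hat\beta^T)^T=(U^TU)^{-1}U^Ty_S .$$

Set $\hat\mu_i=\hat\alpha_k$ for $i\in S_k$. For $i\notin S$ set $\hat\mu_i=y_i-x_i^T\hat\beta$, the optimal value of an unpenalized intercept. We call $(\hat\mu,\hat\beta)$ the *oracle fit*.

Let $\Sigma$ be the sample correlation matrix of $X_S$, and let $D=\operatorname{diag}(s_1^2,\dots,s_p^2)$ hold its sample variances. With $\bar x_k$ the mean of $x_i$ over $S_k$, define

$$W=\sum_k\sum_{i\in S_k}(x_i-\bar x_k)(x_i-\bar x_k)^T,\qquad \Sigma_w=\frac{D^{-1/2}WD^{-1/2}}{n_S-1}.$$

The matrix $\Sigma_w$ is the within-group part of $\Sigma$, and equals $\Sigma$ when the $\bar x_k$ coincide. Also write $h_k=\bar x_k^TD^{-1}\bar x_k$ and $d_j=x_{(n-r+1)j}-x_{(r)j}$.

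We begin with the variances. The errors are taken to be uncorrelated here, as they implicitly are in the variance calculation of SDZ.

**Proposition 1.** *Suppose the screen is fixed, $\kappa>0$ and $\operatorname{cov}(\epsilon)=\sigma^2I$. Then*

$$\mathbb E(\hat\alpha_k-\alpha_k^*)^2\le\frac{\sigma^2}{m_k}+\frac{\sigma^2h_k}{(n_S-1)\lambda_{\min}(\Sigma_w)}.\tag{2}$$

*For the covariate screen, moreover,*

$$\mathbb E(\hat\beta_j-\beta_j^*)^2\le\frac{4p\sigma^2}{n_S\lambda_{\min}(\Sigma_w)d_j^2}.\tag{3}$$

Let $b_n=\min_{k\ne l}|\alpha_k^*-\alpha_l^*|$, with $b_n=\infty$ if $K=1$. The assumptions of SDZ are as follows.

**Assumption 1.** *Each column of $X$ has norm $\sqrt n$. For constants $0<C_0<1$ and $C_1>0$, we have $\lambda_{\min}[(Z,X)^T(Z,X)]\ge C_0|\mathcal G_{\min}|$ and $\|X\|_\infty\le C_1p$.*

**Assumption 2.** *For some $c_1>0$, every $w\in\mathbb R^n$ and every $t>0$, we have $\mathbb P(|w^T\epsilon|>t\|w\|_2)\le2e^{-c_1t^2}$.*

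**Assumption 3.** *On $[0,\infty)$, the function $p_\gamma(\cdot,\lambda)$ is nondecreasing and concave, with an almost everywhere continuous derivative. It vanishes at $0$, has right derivative $\lambda$ there, and is constant on $(a\lambda,\infty)$ for a constant $a>0$.*

Their rates, in which $C_3$ and $C_p$ are constants, are

$$\phi_n=\frac{\sqrt{K+p}}{C_0|\mathcal G_{\min}|}\sqrt{\frac{2n\log n}{c_1}},\qquad \psi_n=C_3\Big(\frac1{n_S}-\frac1n\Big)\Big(\sqrt{\frac{2\log n_S}{c_1}}+C_p\Big).$$

**Claim (SDZ).** *Let $S$ be given by OBS and let Assumptions 1–3 hold. Suppose $K,p=o(n)$, $|\mathcal G_{\min}|\gg\sqrt{(K+p)n\log n}$, $n_S\le n/2$, $1\le r<n/(4p)$, $b_n>a\lambda$ and $\lambda\gg\phi_n$. Then:*

*(i) The oracle fit is a local minimizer of $Q$ with probability tending to one.*

*(ii) For a constant $c_0$, the MSEs of this minimizer for $\mu_i^*$ $(i\in S)$ and for $\beta_j^*$ are at most, respectively,*

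$$\phi_n^2+\psi_n^2+\frac{\sigma^2}{n_S-1}\Big(1+\frac{c_0}{\lambda_{\min}(\Sigma)}\Big)\quad\text{and}\quad\phi_n^2+\psi_n^2+\frac{4p\sigma^2}{n_S\lambda_{\min}(\Sigma)d_j^2}.$$

*(iii) $\|\hat\theta-\theta^*\|_\infty\le\phi_n+\psi_n$.*

Parts (i) and (ii) are their Theorem 3, and (iii) comes from their Theorem 2. Parts (ii) and (iii) are asserted with probability at least $1-2/n_S-2/n-2(K+p)/n^2$. Section 5 refutes all three parts.

The corrected theorem needs neither Assumption 1 nor any growth condition. Put $\tau_0=\sqrt{2\log n/c_1}$, and let

$$\tau=\tau_0\ \text{ for a fixed screen},\qquad \tau=\sqrt{n_S}\,\tau_0\ \text{ for any other screen, including OBS}.$$

**Theorem 1.** *Under Assumptions 2 and 3, there is an event $\mathcal E$ of probability at least $1-2/n-2(K+p)/n^2$ such that the following hold whenever $\kappa>0$.*

*(a) On $\mathcal E$, we have $\|\hat\theta-\theta^*\|_\infty\le\tau/\sqrt\kappa$.*

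*(b) On $\mathcal E$, the oracle fit is a strict local minimizer of $Q$ for every $\lambda$ satisfying*

$$b_n>a\lambda+\frac{2\tau}{\sqrt\kappa}\qquad\text{and}\qquad\lambda m>2\tau.\tag{4}$$

*(c) For a fixed screen, every coordinate of $\hat\theta$ has MSE at most $2/(c_1\kappa)$. This bound, and (2) and (3) under the conditions of Proposition 1, also hold for the local minimizer in (b) when the expectation is restricted to $\mathcal E$.*

**Corollary 1.** *Let Assumptions 2 and 3 hold, let $n\ge3$, and let the screen be fixed. Suppose*

$$\kappa\ge\frac{C_0^2|\mathcal G_{\min}|^2}{(K+p)n},\qquad\lambda>2\phi_n,\qquad b_n>a\lambda+2\phi_n.\tag{5}$$

*Then, on $\mathcal E$, the oracle fit is a strict local minimizer and $\|\hat\theta-\theta^*\|_\infty\le\phi_n$. Every coordinate of $\hat\theta$ has MSE at most $\phi_n^2/\log n$. In particular, conclusions (i)–(iii) of the Claim hold.*

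**Remark 1.** For $S=\{1,\dots,n\}$, Assumption 1 implies the first inequality in (5). This gives the full-sample bound in Theorem 2 of SDZ. It also gives Theorem 2 of Ma and Huang (2017), provided their constant $a$ is taken strictly larger than the smallest one allowed by Assumption 3. Some margin of this kind is necessary; see Design 3.

**Remark 2.** Theorem 1 also covers screens too small for (5). Since $\phi_n\ge\tau_0/\sqrt n$, the original condition $\lambda\gg\phi_n$ gives $\lambda m\gg\tau$ for a fixed screen whenever $m$ is at least of order $\sqrt n$. If $\Sigma_w=\Sigma$ and both $n_S/m$ and $\max_kh_k$ are bounded, then (2) and (3) give the bounds in (ii) without the terms $\phi_n^2+\psi_n^2$. Indeed $\lambda_{\min}(\Sigma)\le1$, so any $c_0\ge n_S/m+\max_kh_k$ will do.

The proofs are in the appendices. Appendix B contains the whole proof of the oracle property.

## 5. Counterexamples

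The argument of SDZ has three gaps. It treats $S$ as nonrandom, although OBS uses $y$. It applies the theorem of Ma and Huang to the subsample, although the hypotheses concern the full sample. Finally, its factorization (A.3) requires $Z_S^TZ_S=n_SI_K$, which holds only for $K=1$. The examples below show that these gaps cannot be filled.

Let $n\to\infty$ through multiples of $4$. Take $p=1$, $K=2$, $r=2\lceil n^{1/8}\rceil$ and

$$x_i=(2i-n-1)\sqrt{\frac{3}{n^2-1}},\qquad\mathcal G_1=\{i\equiv0,1\bmod4\},\qquad\mathcal G_2=\{i\equiv2,3\bmod4\}.$$

The errors are independent and uniform on $[-1,1]$, and $\beta^*=0$. The penalty is MCP with $\gamma=a=3$, whose derivative is $(\lambda-t/3)_+$. Unless stated otherwise, $\alpha^*=(2,-2)^T$.

**Design 1.** Use OBS or the covariate screen, with $\lambda=n^{-1/4}$.

**Design 2.** Use OBS, with $\lambda=1/3$.

**Design 3.** Use the covariate screen, with $\lambda=1$, $\alpha_1^*=3+r^{-1/2}$ and $\alpha_2^*=0$.

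**Design 4.** Use the covariate screen, with $\lambda=1/3$, and reassign the screened subjects in one of two ways. In version (a), subjects $2$ and $n-1$ go to $\mathcal G_2$ and the other screened subjects go to $\mathcal G_1$. In version (b), the first $r$ subjects go to $\mathcal G_1$ and the last $r$ go to $\mathcal G_2$.

**Theorem 2.** *For large $n$, each design satisfies the hypotheses of the Claim, apart from the stated choice of screen. The bounds in (ii) and (iii) tend to zero uniformly in $S$. Nevertheless:*

1. *In Design 1, the probability that the oracle fit is a local minimizer tends to zero.*
2. *In Design 2, the oracle fit is a local minimizer for all large $n$, but*
$$\mathbb P\big(\max\{|\hat\mu_1-\mu_1^*|,\,|\hat\beta-\beta^*|\}>1/6\big)\to1 .$$
3. *In Design 3, the oracle fit fails to be a local minimizer with probability bounded away from zero.*
4. *In Design 4(a), $\operatorname{var}(\hat\alpha_2)=\sigma^2/2$. In Design 4(b), $\operatorname{var}(\hat\beta)\to\infty$.*

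Design 1 refutes (i). Design 2 refutes (iii), and it refutes (ii) whether that bound is read in expectation or on an event of high probability. Its proof works for any even $r\to\infty$ with $r=o(n)$, so it includes the size $n_S\asymp\sqrt n$ used in the simulations of SDZ.

The designs also account for the form of Theorem 1:

- Design 1 shows that a lower bound on $\lambda m$ is needed.
- Design 2 shows that the MSE bounds do not extend to OBS.
- Design 3 has $\kappa=r$, so for fixed screens the margin in (4) is sharp up to a factor of order $\sqrt{\log n}$.
- Design 4 shows that $m_k$ and $\Sigma_w$ in Proposition 1 cannot be replaced by $n_S$ and $\Sigma$.

## 6. Discussion

The oracle property rests on two conditions on the oracle fit alone. Its intercepts must be far enough apart for the penalty to be flat, and its residuals must be small compared with $\lambda m$. Under the hypotheses of Theorem 1, one union bound verifies both. Accuracy is a separate matter: selecting extreme residuals can make the oracle itself inconsistent. Dropping the residual step removes this bias.

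For OBS, condition (4) asks for a margin of order at least $\sqrt{\log n}$, and we do not claim that this is optimal. As in the earlier work, the results concern a local minimizer. They do not show that it is global or that a given algorithm finds it.

## Appendix A. Proof of Proposition 1

Since $U$ has full column rank, $W$ is positive definite. Write $\bar\epsilon_k$ for the mean error over $S_k$. The normal equations give

$$\hat\beta-\beta^*=W^{-1}\sum_k\sum_{i\in S_k}(x_i-\bar x_k)\epsilon_i,\qquad\hat\alpha_k-\alpha_k^*=\bar\epsilon_k-\bar x_k^T(\hat\beta-\beta^*).\tag{A.1}$$

Both have mean zero. Moreover, $\bar\epsilon_k$ is uncorrelated with $\hat\beta$, because $\sum_{i\in S_k}(x_i-\bar x_k)=0$. Hence

$$\operatorname{cov}(\hat\beta)=\sigma^2W^{-1},\qquad\operatorname{var}(\hat\alpha_k)=\frac{\sigma^2}{m_k}+\sigma^2\bar x_k^TW^{-1}\bar x_k .$$

By the definition of $\Sigma_w$, we have $W^{-1}\preceq D^{-1}/\{(n_S-1)\lambda_{\min}(\Sigma_w)\}$ in the positive semidefinite order. This proves (2).

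For (3) we may assume $d_j>0$. The covariate screen contains $r$ subjects with $x_{ij}\le x_{(r)j}$ and $r$ subjects with $x_{ij}\ge x_{(n-r+1)j}$. Match them in $r$ pairs. The two squared deviations of a pair from the sample mean add up to at least $d_j^2/2$. Thus $(n_S-1)s_j^2\ge rd_j^2/2=n_Sd_j^2/(4p)$, which proves (3). □

## Appendix B. Proof of Theorem 1 and Corollary 1

Let $e=y-\hat\mu-X\hat\beta$ be the residual of the oracle fit. We first give a deterministic lemma.

**Lemma 1.** *Let Assumption 3 hold and $\kappa>0$. If $|\hat\alpha_k-\hat\alpha_l|>a\lambda$ for all $k\neq l$, and $2\|e\|_\infty<\lambda m$, then the oracle fit is a strict local minimizer of $Q$.*

*Proof of Lemma 1.* The vector $e$ vanishes outside $S$. The normal equations give $X^Te=0$ and $\sum_{i\in S_k}e_i=0$. By the latter, every $u\in\mathbb R^n$ satisfies

$$\sum_{i\in S_k}e_iu_i=\frac1{m_k}\sum_{i<j,\ i,j\in S_k}(e_i-e_j)(u_i-u_j).\tag{B.1}$$

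For small $u$, differences between groups stay above $a\lambda$, so their penalties do not change. Expanding the square in (1) therefore gives, for every $v\in\mathbb R^p$,

$$\begin{aligned}Q(\hat\mu+u,\hat\beta+v)-Q(\hat\mu,\hat\beta)&=\frac12\|u+Xv\|_2^2\\&\quad+\sum_k\sum_{i<j,\ i,j\in S_k}\Big\{p_\gamma(|u_i-u_j|,\lambda)-\frac{e_i-e_j}{m_k}(u_i-u_j)\Big\}.\end{aligned}$$

We have $|e_i-e_j|/m_k<\lambda$, while $p_\gamma(t,\lambda)/t\to\lambda$ as $t\downarrow0$. So for small $u$, each term in braces is positive if $u_i\ne u_j$ and zero otherwise. The difference is thus nonnegative.

If the difference is zero, then $u$ is constant on each $S_k$ and $u+Xv=0$. Since $U$ has full column rank, this forces $v=0$, and then $u=0$. □

*Proof of Theorem 1.* Put $M=(U^TU)^{-1}U^T$, so that

$$\hat\theta-\theta^*=M\epsilon_S,\qquad e_S=(I-UM)\epsilon_S .$$

The rows of $M$ have norm at most $\kappa^{-1/2}$, because $MM^T=(U^TU)^{-1}$. The rows of the orthogonal projection $I-UM$ have norm at most $1$. Hence each of the $K+p+n_S$ numbers

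$$\sqrt\kappa\,(\hat\theta_l-\theta_l^*)\quad(1\le l\le K+p),\qquad e_i\quad(i\in S)\tag{B.2}$$

has the form $w^T\epsilon_S$ with $\|w\|_2\le1$.

For a fixed screen the vectors $w$ are nonrandom. By Assumption 2, each number in (B.2) exceeds $\tau_0$ in absolute value with probability at most $2/n^2$. Let $\mathcal E$ be the event that none does. For any other screen let $\mathcal E=\{\|\epsilon\|_\infty\le\tau_0\}$, on which $|w^T\epsilon_S|\le\|\epsilon_S\|_2\le\sqrt{n_S}\,\tau_0$.

In both cases the union bound gives $\mathbb P(\mathcal E^c)\le2(n+K+p)/n^2$, and on $\mathcal E$ all the numbers in (B.2) are at most $\tau$ in absolute value. This proves (a).

Under (4) it follows that $|\hat\alpha_k-\hat\alpha_l|\ge b_n-2\tau/\sqrt\kappa>a\lambda$ and $2\|e\|_\infty\le2\tau<\lambda m$. Lemma 1 gives (b).

For (c), a nonrandom $w$ with $\|w\|_2\le1$ satisfies

$$\mathbb E(w^T\epsilon_S)^2\le\int_0^\infty2e^{-c_1s}\,ds=\frac2{c_1}.$$

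Apply this to (B.2). Restricting an expected square to $\mathcal E$, where the local minimizer equals the oracle fit, can only decrease it. □

*Proof of Corollary 1.* The first inequality in (5) says exactly that $\tau_0/\sqrt\kappa\le\phi_n$. Since $m$ is a diagonal entry of $U^TU$ and a positive integer, we have $m\ge\sqrt m\ge\sqrt\kappa$. Hence $\lambda m>2\phi_n\sqrt\kappa\ge2\tau_0$, and both parts of (4) hold. Finally, $2/(c_1\kappa)=\tau_0^2/(\kappa\log n)\le\phi_n^2/\log n$. Theorem 1 now gives every assertion. □

## Appendix C. Proof of Theorem 2

*The hypotheses.* We have $\sum_ix_i^2=n$ and $|x_i|<\sqrt3$. The map $i\mapsto n+1-i$ preserves each group and changes the sign of $x_i$. Thus

$$(Z,X)^T(Z,X)=\operatorname{diag}(n/2,\,n/2,\,n).$$

The reassignments in Design 4 change this matrix by $O(r)=o(n)$. So Assumption 1 holds with $C_0=1/2$ and $C_1=2$. Hoeffding's (1963) inequality for independent centred variables in $[-1,1]$ is Assumption 2 with $c_1=1/2$, and MCP satisfies Assumption 3.

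In every design $\lambda\gg\phi_n\asymp\sqrt{\log n/n}$, $b_n>3\lambda$ and $n_S\le4r=o(n)$. Since $n_S\ge2r\to\infty$, $\Sigma=1$ and $d_1\to2\sqrt3$, the bounds in (ii) and (iii) tend to zero.

The covariate screen is $A=\{1,\dots,r\}\cup\{n-r+1,\dots,n\}$, and OBS contains $A$. In Designs 1–3, each set $A_k=A\cap\mathcal G_k$ has $r$ elements and covariate mean zero. Also $\sum_{i\in A}x_i^2\ge2r$. Hence $m=\kappa=r$ for the covariate screen, and $m,\kappa\ge r$ for OBS.

*Design 1.* Changing one intercept $\hat\mu_i$, $i\in S$, by $s$ changes the loss by $-e_is+s^2/2$. It changes the penalty by at most $\lambda n_S|s|$. So local minimality forces $|e_i|\le4r\lambda$.

For large $n$, subjects $1,5,9$ lie in $S_1$, and $x_1-2x_5+x_9=0$. Therefore

$$e_1-2e_5+e_9=\epsilon_1-2\epsilon_5+\epsilon_9 .$$

The probability of local minimality is thus at most $\mathbb P(|\epsilon_1-2\epsilon_5+\epsilon_9|\le16r\lambda)$. This tends to zero, because $r\lambda\to0$ and the random variable has a fixed continuous distribution.

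*Design 2.* Here $\|\epsilon_S\|_2\le2\sqrt r$ and $\kappa\ge r$, so $\|\hat\theta-\theta^*\|_2\le2$ and $\|e\|_\infty\le2\sqrt r$. Thus $\hat\alpha_1-\hat\alpha_2\ge4-2\sqrt2>1=a\lambda$. For $r>144$ we also have $2\|e\|_\infty<r/3\le\lambda m$. By Lemma 1, the oracle fit is a local minimizer.

Next we show that $\bar\epsilon_1\to1/2$ in probability. Let $H$ index the $r$ largest entries of $\tilde y$. Since $(X^TX)^{-1}X^Ty=n^{-1}\sum_ix_i\epsilon_i$, we have $\|\tilde y-y\|_\infty=o_P(1)$.

Fix $0<\eta<1/2$. With probability tending to one, $\|\tilde y-y\|_\infty\le\eta/2$ and more than $r$ members of $\mathcal G_1$ have $\epsilon_i>1-\eta$. In that case every $i\in H$ has $y_i>3-2\eta$, so it lies in $\mathcal G_1$ and has $\epsilon_i>1-2\eta$. By symmetry, with probability tending to one the $r$ smallest entries of $\tilde y$ come from $\mathcal G_2$. Then $S_1=H\cup A_1$.

On these events, $|H\cap A_1|$ is at most the number of $i\in A_1$ with $\epsilon_i>1-2\eta$, which is a Binomial$(r,\eta)$ variable. Since $\eta$ is arbitrary,

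$$|H\cap A_1|=o_P(r),\qquad\sum_{i\in H}\epsilon_i=r+o_P(r).$$

The law of large numbers gives $\sum_{i\in A_1}\epsilon_i=o_P(r)$. Hence $m_1=2r+o_P(r)$ and $\bar\epsilon_1\to1/2$ in probability.

The algebraic identities (A.1) hold for any screen with $\kappa>0$, and subject $1$ always lies in $S_1$. Therefore

$$|\bar\epsilon_1|\le(1+\sqrt3)\max\{|\hat\mu_1-\mu_1^*|,\,|\hat\beta-\beta^*|\}.$$

The assertion follows because $1/\{2(1+\sqrt3)\}>1/6$.

*Design 3.* Since $\bar x_1=\bar x_2=0$, (A.1) gives

$$\hat\alpha_1-\hat\alpha_2=3+r^{-1/2}+\bar\epsilon_1-\bar\epsilon_2 .$$

By the central limit theorem, this lies in $(0,3)$ with probability tending to $\mathbb P(N(0,2/3)<-1)>0$. On that interval the penalty has a positive derivative. Lowering all intercepts in $S_1$ by a small $s>0$ then lowers the penalty by an amount of order $s$, and raises the loss by only $rs^2/2$. So the oracle fit is not a local minimizer. The same argument applies to the full sample, with $n/2$ in place of $r$.

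*Design 4.* In version (a), $m_2=2$ and $\bar x_2=0$, so (A.1) gives $\operatorname{var}(\hat\alpha_2)=\sigma^2/2$. In version (b), each screened group consists of $r$ consecutive design points. Hence $W=2r(r^2-1)/(n^2-1)\to0$, and $\operatorname{var}(\hat\beta)=\sigma^2/W\to\infty$. □

## References

Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Zheng Tracy Ke, Jianqing Fan, and Yichao Wu. Homogeneity pursuit. *Journal of the American Statistical Association*, 110(509):175–194, 2015.

Shujie Ma and Jian Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517):410–423, 2017.

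Ashkan Panahi, Devdatt Dubhashi, Fredrik D. Johansson, and Chiranjib Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. *Proceedings of Machine Learning Research*, 70:2769–2777, 2017.

Jingyu Shao, Ruipeng Dong, and Zemin Zheng. Screened pairwise fusion for subgroup analysis. Manuscript, n.d.

Wooyoung Shin and Seunghwan Park. Sparse regression distilled from a single robust fit. arXiv:2609.23937, 2026.

Defeng Sun, Kim-Chuan Toh, and Yancheng Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22(9):1–32, 2021.

HaiYing Wang, Min Yang, and John Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114(525):393–405, 2019.

Zhaohui Xu, Daoji Li, and Zemin Zheng. Robust subgroup analysis for heterogeneous censored data. *Stat*, doi:10.1002/sta4.70158, 2026.

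Cun-Hui Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38(2):894–942, 2010.

Yingying Zhang, Huixia Judy Wang, and Zhongyi Zhu. Robust subgroup identification. *Statistica Sinica*, 29:1873–1889, 2019.
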